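# THE LINEAR COMPLEMENTARITY PROBLEM FOR THE FIVE-POINT LAPLACIAN IS P-COMPLETE

Claude

*Autonomous unpublished manuscript*

## *ABSTRACT*

*Multisplitting methods aim to solve linear complementarity problems with H-matrices efficiently in parallel. We prove that the problem is P-complete already for the usual test matrix, the five-point Laplacian on a square grid, with a right-hand side of integers between −7 and 5. Unless P = NC, no method finds the solution, or even the approximate size of its contact set, in polylogarithmic parallel time. One sweep of the projected Gauss–Seidel method and optimal stopping of the simple random walk are also P-complete. These systems are planar and order preserving, which obstructs the usual crossing of signals. The proof avoids crossings by storing all the bits of a computation in one oscillating sequence.*

## 1. INTRODUCTION

Obstacle problems and optimal stopping problems lead to the linear complementarity problem (LCP): given a square matrix $A$ and a vector $f$, find $x$ with

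$$x\ge 0,\qquad Ax-f\ge 0,\qquad x^{T}(Ax-f)=0. \tag{1.1}$$

The multisplitting method of O'Leary and White [1] was carried over to (1.1) by Machida, Fukushima and Ibaraki [2] and by Bai [3]. Liu and Li [4] studied the following nonstationary form, and an asynchronous version, for $H$-matrices with positive diagonal.

**Algorithm 1.** (Nonstationary relaxed multisplitting) Choose splittings $A=M_i-N_i$ and nonnegative diagonal matrices $E_i$ with sum $I$. For $k=0,1,\dots$:

1) Processor $i$ starts from $y^i=x^k$. It repeats $s(k,i)$ times: replace $y^i$ by the solution of the LCP with matrix $M_i$ and vector $f+N_iy^i$.

2) Put $x^{k+1}=\omega\sum_iE_iy^i+(1-\omega)x^k$.

Their test matrix is the case $\mu=4$ of

$$(A_\mu x)(p)=\mu x(p)-\sum_{q\sim p}x(q),\qquad p\in\Omega_N=\{1,\dots,N\}^2. \tag{1.2}$$

The sum is over the four neighbours of $p$, and $x=0$ outside $\Omega_N$. In their tests with two processors, the number of outer steps grows in proportion to $N^2$ for every inner accuracy.

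This raises the question of how far any method can parallelize (1.1). The linear system $Ax=f$ is in NC, that is, it can be solved exactly in polylogarithmic time with polynomially many processors [5]. For an $M$-matrix, (1.1) is solvable in polynomial time [6]. Chen, Peng and Wang [7] solve the graph Laplacian case to high accuracy in nearly linear sequential time. Vladu [8] remarks that it is unclear how far their algorithm parallelizes, and gives an interior point method whose depth grows like the cube root of the number of unknowns.

We show that (1.1) is P-complete for the matrix (1.2), for every fixed integer $\mu\ge4$ and with bounded integer data (Theorem 4.1). A P-complete problem is in NC only if every polynomial-time problem is [9]. The theorem therefore limits all parallel methods, and not only Algorithm 1. It also settles the dependence on dimension: the discrete obstacle problem is in NC in dimension one and P-complete in every higher dimension.

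The closest hardness results concern general Markov decision processes [10] and ReLU networks with weights of both signs [11]. They use connections or signs that (1.2) does not have. We know of no earlier P-hardness result for an LCP on a planar graph with an $M$-matrix.

The difficulty is that our problem is both planar and order preserving. Boolean circuits with these two properties can be evaluated in NC [12]. The same obstacle appears for the abelian sandpile, which is P-complete in dimension three [13] but has no crossing gadget in dimension two [14,15]. Montealegre and Ríos-Wilson [16] recently overcame it for the planar majority automaton by encoding signals in time. A solution of (1.1) has no time variable, and we use a different mechanism.

Section 2 shows that a row of registers, combined with nonnegative coefficients between neighbours only, can evaluate every Boolean circuit. Section 3 transfers this to a projected Gauss–Seidel sweep. Section 4 proves the main theorem and its consequences. Section 5 works through one gate in exact arithmetic.

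## 2. Computing on a Line with Nonnegative Coefficients

Sign changes under nonnegative banded maps are the subject of the theory of oscillation matrices [18]. Sandstede and Fiedler [20] showed that scalar parabolic equations can carry complicated dynamics although their number of sign changes never grows. In this section we encode a circuit in a sequence with many sign changes, and spend only a few of them on each gate. The separation step below is a bidiagonal factorization of Hurwitz type (compare [19]), made explicit by the classical Krawtchouk polynomials.

We write $t^+=\max(t,0)$. All reductions use logarithmic space. Such reductions compose, and iterated sums, iterated products and division with remainder of binary integers are computable in logarithmic space [21].

**Definition 2.1.** A *line program* acts on a row of registers $r_1,r_2,\dots$, all initially zero. It is a finite list of instructions of the two forms

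$$\text{(L)}\quad r_p\leftarrow\alpha r_{p-1}+\beta r_p+\gamma r_{p+1}+\delta,\qquad\qquad \text{(R)}\quad r_p\leftarrow r_p+\tau\, r_p^+ .$$

Here $\alpha,\beta,\gamma,\tau$ are nonnegative integers and $\delta$ is an integer, all written in binary. A missing neighbour has coefficient zero.

**Remark 2.1.** Run one program from two different initial rows and consider the difference of the rows. An instruction replaces one entry of the difference by a nonnegative combination of itself and its neighbours. So the number of sign changes never increases. In particular no program exchanges two adjacent registers and preserves the others, since this would turn $(1,1,-1,-1)$ into $(1,-1,1,-1)$.

We start from a variant of Okhotin's sequential circuits [17].

**Lemma 2.1.** Given $n\ge2$ and integers $0\le\pi(k)\le k$ for $1\le k<n$, define

$$g_0=0,\qquad g_1=1,\qquad g_{k+1}=1-g_k\,g_{\pi(k)}. \tag{2.1}$$

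It is P-complete to decide whether $g_n=1$.

**Proof:** Evaluation of NAND circuits is P-complete [9]. Let $g_a,g_b$ be earlier values. Take four further steps, with $\pi$ equal to $0$, $a$, the current index, and $b$. They produce $1$, $1-g_a$, $g_a$ and $1-g_ag_b$. Thus each NAND gate costs four steps. ∎

**Lemma 2.2.** Fix $k\ge1$. Let $P_0=Q_0=1$ and, for $0\le m<k$,

$$P_{m+1}(\xi)=(k-m)P_m(\xi)-2\xi Q_m(\xi),\qquad Q_{m+1}(\xi)=(m+1)Q_m(\xi)+P_{m+1}(\xi). \tag{2.2}$$

Then $P_k(\xi)=(-1)^\xi k!$ for $\xi=0,\dots,k$. Moreover $Q_k(0)=2^kk!$, and $Q_k(\xi)=0$ for $\xi=1,\dots,k$.

**Proof:** Let $F(z)=(1-z)^\xi(1+z)^{k-\xi}$ and $G(z)=F(z)/(1-z)$, with Taylor coefficients $F_m,G_m$. Differentiation gives $(1+z)F'=kF-2\xi G$. Hence

$$(m+1)F_{m+1}=(k-m)F_m-2\xi G_m,\qquad G_{m+1}=G_m+F_{m+1}.$$

So $P_m=m!F_m$ and $Q_m=m!G_m$. The polynomial $F$ has degree $k$ and leading coefficient $(-1)^\xi$. Finally $G_k=F_0+\dots+F_k=F(1)$, which is $2^k$ for $\xi=0$ and zero otherwise. ∎

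Now fix an instance of (2.1), and put

$$T=n^2+1,\qquad a_i=T-i\quad(0\le i\le n),\qquad W_k=n^2+n+1-k^2,\qquad W=W_1 .$$

We arrange the registers in the order $s_0,u_0,s_1,u_1,\dots,s_W,u_W$. At stage $k$ they will satisfy

$$u_j=\sum_{i=0}^{k}c_{k,i}\,g_i\,(-a_i)^j,\qquad 0\le j\le W_k. \tag{2.3}$$

The coefficients are defined without evaluating the circuit. Let $c_{1,0}=c_{1,1}=1$. At stage $k<n$ write $\nu=\pi(k)$, and set

$$d_i=(-1)^{k-i}k!\,c_{k,i},\qquad \sigma_j=2^kk!\,c_{k,k}(-a_k)^j,\qquad \Phi(a)=\prod_{0\le l\le k,\ l\ne\nu}(a_la_{k+1}-a_\nu a),$$

$$c_{k+1,i}=d_i\Phi(a_i)\quad(i\le k),\qquad c_{k+1,k+1}=-a_\nu^{W}d_\nu\Phi(a_{k+1}). \tag{2.4}$$

**Lemma 2.3.** The $c_{k,i}$ are nonzero integers, computable from $\pi$ in logarithmic space.

**Proof:** Suppose that a factor of $\Phi(a_i)$ vanishes, where $i\le k+1$. Then

$$T(l+k+1-\nu-i)=l(k+1)-\nu i.$$

The right side has absolute value at most $n^2<T$, so both sides are zero. The pairs $\{l,k+1\}$ and $\{\nu,i\}$ then have the same sum and product, and so they coincide. Since $\nu\le k$, this forces $l=\nu$, which is excluded.

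By (2.4), each $c_{k+1,i}$ is an explicit multiple of a single coefficient of stage $k$, namely $c_{k,i}$ or $c_{k,\pi(k)}$. We can follow these indices back to stage 1 in logarithmic space. This expresses $c_{k,i}$ as a product of polynomially many integers of $O(\log n)$ bits. ∎

**Algorithm 2.** (Passage from stage $k$ to stage $k+1$) Start with $J=W_k$. "For all $j$" means for $0\le j\le J$, with the current $J$.

1) *Separate.* Set $s_j\leftarrow u_j$ for all $j$. For $m=0,\dots,k-1$, decrease $J$ by one, and apply the first instruction below for all $j$, then the second for all $j$:

$$u_j\leftarrow 2a_ks_j+(k-m)u_j+2s_{j+1},\qquad s_j\leftarrow(m+1)s_j+u_j .$$

2) *Multiply.* Decrease $J$ by one, and do the following for all $j$. The numbers $\sigma_j,\sigma_{j+1}$ have opposite signs. Write them as $\sigma'>0$ and $-\sigma''<0$, and let $s',s''$ be the corresponding registers among $s_j,s_{j+1}$. With

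$$M=\sigma'\sigma''\sum_{i=0}^k|d_i|a_i^j,\qquad \tau_j=a_{k+1}^{\,j}a_\nu^{\,W-j},$$

apply in order

$$u_j\leftarrow u_j+\frac{2M}{\sigma'}s'-M,\qquad u_j\leftarrow u_j+\tau_ju_j^+,\qquad u_j\leftarrow u_j+\frac{(2+\tau_j)M}{\sigma''}s''+M .$$

3) *Filter.* For each $l\in\{0,\dots,k\}\setminus\{\nu\}$ in turn, set $s_j\leftarrow u_j$ for all $j$, decrease $J$ by one, and apply for all $j$

$$u_j\leftarrow a_la_{k+1}u_j+a_\nu s_{j+1}.$$

4) *Negate.* For all $j$, apply $u_j\leftarrow u_j+c_{k+1,k+1}(-a_{k+1})^j$.

Every instruction has the form (L) or (R).

**Lemma 2.4.** If (2.3) holds at stage $k<n$, then after Algorithm 2 it holds at stage $k+1$.

**Proof:** We have

$$a_k(-a_i)^j+(-a_i)^{j+1}=-(k-i)(-a_i)^j.$$

So step 1 performs the recurrence (2.2) on the $i$th term of (2.3), with $\xi=k-i$. By Lemma 2.2 it ends with

$$s_j=\sigma_jg_k,\qquad u_j=\sum_{i=0}^kd_ig_i(-a_i)^j,\qquad 0\le j\le W_k-k. \tag{2.5}$$

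In step 2 we therefore have $s'=\sigma'g_k$ and $s''=-\sigma''g_k$. Let $v$ be the content of $u_j$ in (2.5), so that $|v|\le M$. The first instruction gives $v+(2g_k-1)M$. This is nonnegative if $g_k=1$ and nonpositive if $g_k=0$. The second instruction thus adds $\tau_jg_k(v+M)$. The third adds $M-(2+\tau_j)Mg_k$. The result is $(1+\tau_jg_k)v$, that is,

$$u_j=\sum_{i=0}^kd_ig_i(-a_i)^j+a_\nu^W\sum_{i=0}^kd_i\,g_ig_k\Big(-\frac{a_ia_{k+1}}{a_\nu}\Big)^j .$$

Step 3 multiplies each term of the form $(-a)^j$ by $\Phi(a)$. It removes all terms of the second sum except the one with $i=\nu$. By (2.4),

$$u_j=\sum_{i=0}^kc_{k+1,i}\,g_i(-a_i)^j-c_{k+1,k+1}\,g_\nu g_k(-a_{k+1})^j .$$

Step 4 turns the last term into $c_{k+1,k+1}g_{k+1}(-a_{k+1})^j$. The final value of $J$ is $W_k-2k-1=W_{k+1}$. ∎

**Theorem 2.1.** From an instance of (2.1) one can compute, in logarithmic space, a line program and a register whose final content is positive if $g_n=1$ and zero otherwise.

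**Proof:** Load $u_j=(-a_1)^j$, which is (2.3) for $k=1$. Run Algorithm 2 for $k=1,\dots,n-1$. Then run step 1 once more with $k=n$. Since $W_n=n+1$, the first formula in (2.5) holds for $j=0$ and $j=1$. One of $\sigma_0,\sigma_1$ is positive, and we designate the corresponding register.

The program has $O(n^4)$ instructions. Its coefficients are computable in logarithmic space by Lemma 2.3 and their explicit formulas. ∎

## 3. One Sweep of the Projected Gauss–Seidel Method

A standard choice of $M_i$ in Algorithm 1 is the lower triangular part of $A$. For the matrix (1.2), the inner problem is then a scaled form of

$$v(i,j)=\big(v(i-1,j)+v(i,j-1)+b(i,j)\big)^+,\qquad 1\le i,j\le n, \tag{3.1}$$

with $v(0,j)=v(i,0)=0$. From now on $n$ denotes the side of this array. Without the positive part, $v$ is a sum of binomial coefficients times the data and is in NC. We show that (3.1) can run every line program.

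**Lemma 3.1.** A line program can be converted in logarithmic space into a program on nonnegative registers, initially zero, with instructions

$$\text{(E1)}\ \ R_p\leftarrow R_p+R_{p\pm1},\qquad \text{(E2)}\ \ R_p\leftarrow2R_p,\qquad \text{(E3)}\ \ R_p\leftarrow(R_p+\delta)^+ .$$

The new program computes the positive part of the designated output. A bound $H$ on all its register contents is also computable in logarithmic space.

**Proof:** Let the line program have $\ell$ instructions, with coefficients of absolute value at most $C$, where $C\ge1$. All its contents have absolute value at most $B=(4C)^\ell$. Store $r_p+B$ in $R_{2p}$, initializing by (E3), and use the odd registers for scratch work. In what follows no content exceeds $H=6BC$. So (E3) with $\delta=-H$ clears a register.

We can load a scratch register with $c$ times a neighbour, for $0\le c\le C$. Clear it and read the binary digits of $c$ from the most significant one. At each digit, double the register, and add the neighbour if the digit is 1.

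For (L), load $\beta R_{2p}$ into $R_{2p+1}$, clear $R_{2p}$, and add $R_{2p+1}$ to it. Add $\alpha R_{2p-2}$ and $\gamma R_{2p+2}$ through the scratch registers on the two sides. Then apply (E3) with the constant $\delta+(1-\alpha-\beta-\gamma)B$. The result is the new value of $r_p+B$, which is nonnegative.

For (R), load $\tau R_{2p}$ into $R_{2p+1}$ and apply (E3) there with the constant $-\tau B$. This gives $\tau r_p^+$, which we add to $R_{2p}$.

At the end, apply (E3) with the constant $-B$ to the output register. ∎

**Theorem 3.1.** Given the integers $b(i,j)$ in binary, it is P-complete to decide whether $v(n,n)>0$ in (3.1).

**Proof:** Direct evaluation takes polynomial time. For hardness, take the program given by Theorem 2.1 and Lemma 3.1.

We first draw it as a network. The nodes are integer pairs $(t,s)$ with $t+s$ even, and we select some arcs $(t,s)\to(t+1,s\pm1)$. The value of a node is the positive part of its bias plus the values of its predecessors along selected arcs. The node $(4e,4p)$ will hold $R_p$ after $e$ instructions.

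For the next instruction, we list paths by their $s$-coordinates, starting at time $4e$. For every register $p$, select the arcs of the path

$$4p,\ 4p+1,\ 4p,\ 4p+1,\ 4p.$$

According to the instruction on $R_p$, make one further change:

- To add $R_{p-1}$, select the arcs of $4p-4,\,4p-3,\,4p-2,\,4p-1,\,4p$.
- To add $R_{p+1}$, select the arcs of $4p+4,\,4p+3,\,4p+2,\,4p+1,\,4p$.
- For (E2), select the arcs of $4p,\,4p-1,\,4p$.
- For (E3), put the bias $\delta$ at $(4e+4,4p)$.

An arc selected twice is counted once, and all other biases are zero. In the first three cases exactly one new path leads to $(4e+4,4p)$, and it starts from the required register. No new path leads to another register. All values are nonnegative, so a positive part has an effect only at the biased nodes. Hence the network runs the program, and its values are at most $H$.

Now place the node $(t,s)$ at $(t+s,t-s)\in(2\mathbb Z)^2$. The arcs become steps $(2,0)$ and $(0,2)$. At network nodes let $b$ be the bias. At midpoints of selected arcs let $b=0$. At all other lattice points let $b=-2H$.

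By induction on $i+j$, the recursion (3.1) gives zero at these other points, copies values along selected arcs, and reproduces the network. Translate the picture into the positive quadrant so that the output lies at a diagonal point $(n,n)$. Points outside $\{1,\dots,n\}^2$ do not affect it and are discarded. ∎

**Corollary 3.1.** Fix an integer $\mu\ge4$. For binary integer $f$, it is P-complete to decide whether a given component is positive after one lexicographic projected Gauss–Seidel sweep for $A_\mu$, started at zero.

**Proof:** The sweep is $x(i,j)=\mu^{-1}\big(x(i-1,j)+x(i,j-1)+f(i,j)\big)^+$. Taking $f(i,j)=\mu^{2n+1-i-j}b(i,j)$ gives $x(i,j)=\mu^{2n-i-j}v(i,j)$. ∎

**Corollary 3.2.** Consider optimal stopping of the simple random walk on $\mathbb Z$ over a finite horizon. The integer payoffs are given in a table indexed by time and position. It is P-complete to decide whether stopping at once is optimal.

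**Proof:** Backward induction takes polynomial time. For hardness, let a walk start at $(n,n)$ and decrease one of its two coordinates, each with probability $1/2$, until $i+j=1$. Then $i-j$ is a simple random walk. Let

$$z(i,j)=\sum_{1\le i'\le i}\ \sum_{1\le j'\le j}\binom{i-i'+j-j'}{i-i'}b(i',j').$$

This solves (3.1) without the positive part. Extend $v$ and $z$ by zero where $i\le0$ or $j\le0$, and take the payoff $G=-2^{2n-i-j}z$. Then $V=2^{2n-i-j}(v-z)$ satisfies

$$V(i,j)=\max\Big\{G(i,j),\ \tfrac12V(i-1,j)+\tfrac12V(i,j-1)\Big\},$$

with $V=G$ at the horizon. So $V$ is the value function, and stopping at once is optimal exactly when $v(n,n)=0$. ∎

## 4. The Five-Point Complementarity Problem

Fix an integer $\mu\ge4$ and write $A=A_\mu$. This is a positive definite $M$-matrix. Hence (1.1) has a unique solution $x^*$, which is the least vector with $x\ge0$ and $Ax\ge f$ [22]. Chandrasekaran's method [6] finds it with at most $N^2$ linear solves, so the problem is in P.

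Two things distinguish (1.1) from (3.1): influence travels in both directions, and we want bounded data. We weaken the backward influence by joining the nodes with long paths. We generate the numbers $b(i,j)$ by attaching further paths that carry small integers.

Take an instance of (3.1). Double $b$, and then subtract 1 from $b(n,n)$. Now

$$\zeta=v(n-1,n)+v(n,n-1)+b(n,n)$$

is at least $1$ for a yes-instance and at most $-1$ for a no-instance. Put

$$\bar b=\max|b(i,j)|\ge1,\qquad \eta=16^{-n-1}/\bar b .$$

Induction gives $v(i,j)\le(2^{i+j}-1)\bar b\le4^n\bar b$.

**Lemma 4.1.** Let $0\le\varepsilon_1,\varepsilon_2\le\eta$ and $|e(i,j)|\le2\eta\bar b$. The system

$$w(i,j)=\big(w(i-1,j)+w(i,j-1)+\varepsilon_1^2w(i+1,j)+\varepsilon_2^2w(i,j+1)+b(i,j)+e(i,j)\big)^+, \tag{4.1}$$

with $w=0$ outside $\{1,\dots,n\}^2$, has a unique solution, and $|w-v|\le1/16$. Moreover $w(n,n)\ge1/2$ for a yes-instance, and $w(n,n)=0$ for a no-instance.

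**Proof:** Use the norm $\|w\|=\max4^{-i-j}|w(i,j)|$. The right side of (4.1) is a contraction with factor at most $1/2+8\eta^2\le3/4$. It moves each entry of $v$ by at most

$$2\eta^24^n\bar b+2\eta\bar b\le4\eta\bar b,$$

so it moves $v$ by at most $\eta\bar b/4$ in norm. Hence $\|w-v\|\le\eta\bar b$, and $|w-v|\le16^n\eta\bar b=1/16$. At $(n,n)$, the argument of the positive part differs from $\zeta$ by at most $1/8+2\eta\bar b<1/2$. ∎

Let $h$ be the least even integer with $h\ge8n+8+\log_2\bar b$, and put

$$N=2h(n+1)-1,\qquad K=h(h-1),\qquad J_{ij}=(2hi,2hj).$$

**Definition 4.1.** The nodes of $\Omega_N$ are divided into four kinds.

- The *junctions* are the $J_{ij}$ with $1\le i,j\le n$.
- An *arm* consists of the $2h-1$ nodes strictly between two horizontally or vertically consecutive points $J_{ij}$, at least one of which is a junction. An end that is not a junction lies just outside $\Omega_N$. We write $\Gamma_{ij}$ for the horizontal arm from $J_{i-1,j}$ to $J_{ij}$, where $1\le i\le n+1$ and $1\le j\le n$.
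- Each horizontal arm has a *tail*. With the midpoint of the arm as origin, the tail consists of the node $(0,1)$, the columns $\{c\}\times\{2,\dots,2h-2\}$ for $c=0,2,\dots,h-2$, and the nodes $(1,2h-2),(3,2),(5,2h-2),\dots$ that join consecutive columns.
- All remaining nodes are *walls*.

A tail is an induced path with $K$ nodes, which we number $1,\dots,K$ from $(0,1)$. Its only neighbour that is not a wall is the midpoint of its arm.

Define $U_0=0$, $U_1=1$ and $U_{s+1}=\mu U_s-U_{s-1}$. For $s\ge1$ we have $(\mu-1)U_s\le U_{s+1}\le\mu U_s$. Put

$$\Delta_2=\mu-\frac{2U_{h-1}}{U_h},\qquad \Delta_1=\Delta_2-\frac{U_K}{U_{K+1}},$$

$$D=\mu-\frac{4U_{h-1}}{U_h}-\frac{2}{\Delta_1U_h^2}-\frac{2}{\Delta_2U_h^2},\qquad \varepsilon_r=\frac1{D\Delta_rU_h^2}\quad(r=1,2).$$

Then $3\le\Delta_r\le\mu$, $2\le D\le\mu$ and $2^h\le U_h\le\mu^{h-1}$. Also $U_{K+1}\ge(\mu-1)^K\ge\mu^{K/2}$. By the choice of $h$,

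$$\mu^{-2h}\le\varepsilon_r\le\eta,\qquad 2\varepsilon_1U_h\le1,\qquad U_{K+1}\ge\mu^{4hn}/\eta. \tag{4.2}$$

**Lemma 4.2.** Prescribe values $y_{ij}$ at the junctions and a load $\theta_{ij}$ for each arm $\Gamma_{ij}$. There is a unique extension $y$ that vanishes on the walls, has $Ay=\theta_{ij}$ at the midpoint of $\Gamma_{ij}$, and has $Ay=0$ at all other arm and tail nodes. It satisfies

$$\frac{(Ay)(J_{ij})}{D}=y_{ij}-\varepsilon_1(y_{i-1,j}+y_{i+1,j})-\varepsilon_2(y_{i,j-1}+y_{i,j+1})-\varepsilon_1U_h(\theta_{ij}+\theta_{i+1,j}), \tag{4.3}$$

where $y_{ij}=0$ if $J_{ij}$ is not a junction. If all $|y_{ij}|$ and $|\theta_{ij}|$ are at most $1/16$, then $|y|\le1/16$ everywhere.

**Proof:** The extension exists and is unique because principal submatrices of $A$ are nonsingular. Consider an arm with end values $y',y''$ and midpoint value $y_m$. At distance $s\le h$ from the first end, the value is

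$$(U_{h-s}y'+U_sy_m)/U_h,$$

and similarly from the other end. At the $s$th tail node it is $y_mU_{K+1-s}/U_{K+1}$. The equation at the midpoint therefore gives

$$y_m=\frac1{\Delta_1}\Big(\theta+\frac{y'+y''}{U_h}\Big)\ \text{ on a horizontal arm},\qquad y_m=\frac{y'+y''}{\Delta_2U_h}\ \text{ on a vertical arm}.$$

Each of the four neighbours of $J_{ij}$ has the value $(U_{h-1}y_{ij}+y_m)/U_h$, with $y_m$ taken on its arm. Substitution gives (4.3).

The last assertion follows from these formulas, since $\Delta_r\ge3$ and $U_s\le U_h/3$ for $s<h$. ∎

Write $\{t\}=t-\lfloor t+1/2\rfloor\in[-1/2,1/2)$ and $\rho_{ij}=\varepsilon_1^i\varepsilon_2^j$.

**Algorithm 3.** (Construction of the right-hand side)

1) For $1\le i,j\le n$ put

$$\theta_{ij}=\frac1{U_{K+1}}\Big\lfloor U_{K+1}\frac{\rho_{ij}\,b(i,j)}{\varepsilon_1U_h}\Big\rfloor,\qquad \theta_{n+1,j}=0 .$$

2) Let $\bar x=0$ on junctions and walls, and $\bar x=1$ on arms. At the $s$th node of the tail of $\Gamma_{ij}$, let $\bar x=1+\{\theta_{ij}U_s\}$.

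3) Let $f=-7$ on the walls and $f=A\bar x+\theta_{ij}$ at the midpoint of $\Gamma_{ij}$. At all other nodes let $f=A\bar x$.

**Lemma 4.3.** We have $|\theta_{ij}|\le1/16$. The vector $f$ is integral, satisfies $-7\le f<3\mu/2$, and is computable in logarithmic space.

**Proof:** By (4.2), $|\theta_{ij}|\le\varepsilon_2\bar b+1/U_{K+1}\le2\eta\bar b\le1/16$. In particular $\{\theta_{ij}\}=\theta_{ij}$.

So $f=\mu-3$ at the midpoint of a horizontal arm. At the other arm nodes $f$ is $\mu-1$ or $\mu-2$. At the junctions $f=-4$.

Consider a tail with load $\theta$. Let $\bar x_s$ be its values, with $\bar x_0=1$ for the midpoint and $\bar x_{K+1}=0$. Since $U_0=0$ and $\theta U_{K+1}$ is an integer,

$$\bar x_s\equiv\theta U_s\pmod 1\qquad(0\le s\le K+1).$$

By the recurrence for $U_s$, the number $\mu\bar x_s-\bar x_{s-1}-\bar x_{s+1}$ is an integer for $1\le s\le K$. It lies between $\mu/2-3$ and $3\mu/2$, strictly below the latter, because $1/2\le\bar x_s<3/2$.

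Finally, $h$ is polynomial in the input length, and

$$U_{s+1}=\sum_{0\le l\le s/2}(-1)^l\binom{s-l}{l}\mu^{s-2l}.$$

Each entry of $f$ is obtained from these numbers by a bounded number of arithmetic operations, powers and floors. ∎

**Theorem 4.1.** Fix an integer $\mu\ge4$. Given $N$, an integer vector $f$ on $\Omega_N$ with $-7\le f<3\mu/2$, and a node $p$, let $x^*$ solve (1.1) with $A=A_\mu$. It is P-complete to decide whether $x^*(p)>0$. The problem remains P-hard under the promise that $x^*(p)=0$ or $x^*(p)\ge\mu^{-2N}$.

**Proof:** Membership in P was noted above. For hardness, we reduce from Theorem 3.1, with $f$ from Algorithm 3 and $p=J_{nn}$. Put

$$e(i,j)=\frac{\varepsilon_1U_h(\theta_{ij}+\theta_{i+1,j})}{\rho_{ij}}-b(i,j).$$

Without the rounding in step 1, this would equal $\varepsilon_1b(i+1,j)$ for $i<n$, and zero for $i=n$. By (4.2), rounding changes it by at most

$$\frac{2\varepsilon_1U_h}{\rho_{ij}U_{K+1}}\le\frac{\mu^{4hn}}{U_{K+1}}\le\eta .$$

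Thus $|e|\le2\eta\bar b$, and Lemma 4.1 applies. Let $w$ solve (4.1), and put $y_{ij}=\rho_{ij}w(i,j)$. Then

$$0\le y_{ij}\le\eta^2(4^n\bar b+1)\le1/16.$$

Extend $y$ by Lemma 4.2. We check that $x=\bar x+y$ solves (1.1).

(1) *Arms and tails.* Here $x\ge1/2-1/16>0$. The definitions of $f$ and $y$ give $Ax=f$.

(2) *Walls.* Here $x=0$. Every neighbour has value at most $3/2+1/16$, so $Ax-f\ge7-4(3/2+1/16)>0$.

(3) *Junctions.* Here $x=y_{ij}$ and $Ax-f=Ay$. Multiply (4.1) by $\rho_{ij}$ and use (4.3). This gives

$$y_{ij}=\big(y_{ij}-(Ay)(J_{ij})/D\big)^+,$$

which is equivalent to $y_{ij}\ge0$, $(Ay)(J_{ij})\ge0$ and $y_{ij}\,(Ay)(J_{ij})=0$.

By uniqueness $x=x^*$. Hence $x^*(p)=\rho_{nn}w(n,n)$. This is zero for a no-instance, and at least $\mu^{-4hn}/2\ge\mu^{-2N}$ for a yes-instance. ∎

The data in Corollaries 4.1 and 4.2 are as in Theorem 4.1.

**Corollary 4.1.** Fix $\kappa>0$. It is P-hard to compute a vector $x$ with $\|x-x^*\|_\infty\le2^{-N^\kappa}$.

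In particular, consider an iterative method whose start and steps are computable in NC and whose iterates have polynomial bit length. Unless P = NC, it cannot reach this accuracy for all data in $(\log N)^{O(1)}$ steps.

**Proof:** Enlarge the grid of Theorem 4.1 to a side $N'$, polynomial in $N$, with $2^{-(N')^\kappa}<\mu^{-2N}/2$. Put $f=-7$ on the new nodes. By the estimate in case (2), the old solution extended by zero solves the new problem. An approximation of the stated accuracy decides whether $x^*(p)>0$. Finally, polylogarithmically many NC steps form an NC algorithm. ∎

**Remark 4.1.** A step may contain projections, exact solutions of arbitrary linear systems, coarse-grid corrections, and exact solutions of LCPs on grid lines (see Corollary 4.3). If the inner problems of Algorithm 1 are such steps, then $\sum_k\max_is(k,i)$ cannot be polylogarithmic, unless P = NC. Asynchronous methods are covered as well, since the synchronous schedule is one of their admissible schedules.

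Ill-conditioning is not the cause. The matrix $A_5$ has condition number below 9.

**Corollary 4.2.** Fix $\kappa>0$. It is P-hard to distinguish the case where $x^*$ is positive at no more than $N^\kappa$ nodes from the case where it vanishes at no more than $N^\kappa$ nodes.

**Proof:** Start from the instance of Theorem 4.1, with solution $x$. Choose $N'>N+2$, polynomial in $N$, with $(N')^\kappa\ge(N+1)^2$. Put $f=0$ on the connected set $Z=\Omega_{N'}\setminus\Omega_{N+1}$. On $\Omega_{N+1}\setminus\Omega_N$ put $f=-7$, except that $f(q)=-1$ at $q=(N+1,2hn)$.

The left neighbour $q'$ of $q$ is the last node of $\Gamma_{n+1,n}$, whose load is zero. By the proof of Lemma 4.2, $x(q')=1$ for a no-instance and $x(q')>1$ for a yes-instance.

For a no-instance, $x$ extended by zero solves the new problem, so at most $N^2$ nodes are positive.

For a yes-instance, let $x'$ be the new solution. Its restriction to $\Omega_N$ is feasible for the old problem, so $x'\ge x$ there. Hence $\mu x'(q)\ge x'(q')-1>0$. On $Z$ we have $Ax'\ge0$, so every node of $Z$ with a positive neighbour is positive. Thus $x'>0$ on all of $Z$. ∎

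**Corollary 4.3.** Consider (1.1) for the $(2d+1)$-point Laplacian on $\{1,\dots,N\}^d$ with integer data. Deciding whether $x^*(p)>0$ is in NC for $d=1$ and is P-complete for every fixed $d\ge2$.

**Proof:** For $d\ge3$, put the instance with $\mu=2d$ in one coordinate plane, and let $f=-7$ elsewhere. A node outside the plane has at most one neighbour in it, with value below 2. So extension by zero gives the solution.

For $d=1$, every interval $I$ satisfies $A_Ix_I^*\ge f_I$, where $A_I$ is the principal submatrix on $I$. Hence $x^*_I\ge A_I^{-1}f_I$, with equality if $I$ is a maximal interval on which $x^*>0$. Therefore

$$x^*(p)=\Big(\max_{I\ni p}\,(A_I^{-1}f_I)(p)\Big)^+ .$$

These $O(N^2)$ linear systems can be solved simultaneously in NC [5]. ∎

In the divisible sandpile on $\mathbb Z^2$, a site with mass above 1 topples by sharing the excess equally among its neighbours. For a finitely supported initial mass $m$, the total mass $u$ emitted by each site is the least nonnegative function with $m-\frac14A_4u\le1$ on $\mathbb Z^2$ [23].

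**Corollary 4.4.** It is P-hard to decide whether a given site of the divisible sandpile on $\mathbb Z^2$ topples, even for initial masses in $\{0,\frac17,\dots,\frac{12}7\}$.

**Proof:** Take $\mu=4$. Let $m=1+f/7$ on $\Omega_N$ and $m=0$ elsewhere. The function $\frac47x^*$, extended by zero, satisfies the inequality above on all of $\mathbb Z^2$. So $u\le\frac47x^*$, and $u$ vanishes outside $\Omega_N$. Then $\frac74u$ is feasible for (1.1), which gives $\frac74u\ge x^*$. Hence $u=\frac47x^*$. ∎

## 5. A Worked Example

We follow Algorithm 2 through one gate, treating $g_0,g_1$ as arbitrary bits. Take $n=2$, $k=1$ and $\nu=0$. Then $(a_0,a_1,a_2)=(5,4,3)$ and $W=6$.

Step 1 applies $u_j\leftarrow8s_j+u_j+2s_{j+1}$ and $s_j\leftarrow s_j+u_j$, and leaves $s_j=2g_1(-4)^j$. Step 2 multiplies $u_j$ by $1+3^j5^{6-j}g_1$. Step 3 replaces $u_j$ by $12u_j+5u_{j+1}$. Table 1 lists the results.

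Table 1: Coefficients of the geometric sequences in $u_j$

| | $(-5)^j$ | $(-4)^j$ | $(-3)^j$ | $(-12/5)^j$ | range of $j$ |
|---|---|---|---|---|---|
| start | $g_0$ | $g_1$ | $0$ | $0$ | $0,\dots,6$ |
| step 1 | $-g_0$ | $g_1$ | $0$ | $0$ | $0,\dots,5$ |
| step 2 | $-g_0$ | $g_1$ | $-5^6g_0g_1$ | $5^6g_1$ | $0,\dots,4$ |
| step 3 | $13g_0$ | $-8g_1$ | $3\cdot5^6g_0g_1$ | $0$ | $0,\dots,3$ |
| step 4 | $13g_0$ | $-8g_1$ | $-3\cdot5^6(1-g_0g_1)$ | $0$ | $0,\dots,3$ |

The last row contains both old bits and their NAND. No register was exchanged with another, and the cost was three positions of the row. In general gate $k+1$ costs $2k+1$ positions. This loss is additive, which is why a row of polynomial length suffices for a circuit of any depth.

## 6. Conclusion And Remarks

Liu and Li [4] sought efficient parallel methods for LCPs with $H$-matrices and tested them on the five-point Laplacian. We have shown that, for this matrix and bounded integer data, the LCP is as hard to parallelize as any problem in P. The corresponding linear system and the one-dimensional LCP are both in NC.

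The result has three limits. Its consequences for running time assume P ≠ NC. The hard instances depend on very small components, so the theorem concerns exact solutions, exact contact sets and accuracy of $N^\kappa$ digits. It gives no lower bound for $O(\log N)$ digits, and it does not exclude good speedups with few processors. The construction also needs numbers with polynomially many bits, so it does not decide the complexity of the integer sandpile with bounded heights.

The encoding uses a row whose length grows with the circuit. We do not know whether the LCP with an $M$-matrix of fixed bandwidth is always in NC.
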